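\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\large\bf Exact exponential tails and confidence regions\\[1mm]
for the recursive Wolverton--Wagner density estimator.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract.}\end{center}

Formica, Ostrovsky and Sirota bounded the tail of the normed deviation of the
Wolverton--Wagner estimator, uniformly in the sample size, by $2\exp(-Cu^q)$ with
$q=(2\beta+d)/(\beta+d)$, and described this bound as non-improvable. We show that the
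tail is in fact $\exp(-(\Lambda+o(1))u^q\ln u)$, with an explicit constant $\Lambda$ that
does not depend on the density. For regular kernels we also find the next two terms of
the exponent, and we show that the same expansion holds for a band that is valid at all
points and all sample sizes at once.

In the Lebesgue--Riesz norms $L_p$, $1<p<\infty$, the power itself increases to
$(2\beta+d)/(\beta+d-d/p)$, again with an exact constant. At a point, no rate-optimal
linear statistic improves the order $u^q\ln u$, while a nonlinear recursive one reaches
the best possible order $u^{(2\beta+d)/\beta}$.

\section{The problem. Notation and conditions. Earlier results.}

Let $\xi_1,\xi_2,\ldots$ be independent random vectors in $\R^d$ with a common unknown
density $f$. For a kernel $K$ write $K_h(x)=h^{-d}K(x/h)$. Given windows $h_k>0$, the
estimator of Wolverton and Wagner \cite{WW} is
\begin{equation}\label{ww}
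f_n(x)=\frac1n\sum_{k=1}^nK_{h_k}(x-\xi_k)
=\frac{n-1}{n}f_{n-1}(x)+\frac1nK_{h_n}(x-\xi_n).
\end{equation}
Fix a smoothness index $\beta>0$ and put
\[
a=\frac d{2\beta+d},\qquad q=\frac{2\beta+d}{\beta+d}=\frac2{1+a},\qquad
B_n=n^{\beta/(2\beta+d)}=n^{1-1/q}.
\]
The normed deviation and its tails are
\[
\Theta_n(x)=B_n\big(f_n(x)-\E f_n(x)\big),\qquad
Q_n(u)=\sup_x\Prob(|\Theta_n(x)|>u),\qquad Q(u)=\sup_nQ_n(u).
\]
The function $Q$ governs the confidence intervals $f_n(x)\pm u/B_n$ that are valid for
every sample size.

\medskip
{\bf The goal of this paper is to find the exact asymptotics of $\ln Q(u)$ as
$u\to\infty$, and of its analogues for the $L_p$ and uniform norms.}
\medskip

Formica, Ostrovsky and Sirota \cite[Theorem 2.1]{FOS1} proved, for $\beta$-smooth
densities and rate-optimal windows, that
\begin{equation}\label{old}
Q(u)\le2\exp(-Cu^q),\qquad u\ge1 .
\end{equation}
Their Theorem 3.1 gives the same power $q$ for the error in $L_p(\mu)$, where $\mu$ is a
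probability measure. Their Remark 2.2 asserts a lower bound of the form (\ref{old}) for
every estimator. The sequel \cite{FOS2} treats the uniform norm on a compact set, one $n$
at a time and with logarithmically corrected windows and norming. The tail bound there
has the form $\exp(-(C+o(1))u)$.

Large and moderate deviation principles for $f_n$ are due to Mokkadem, Pelletier and
Thiam \cite{MPT}; see also Slaoui \cite{Sl}. They concern levels $u=O(B_n)$. They do not
determine $Q$, because the worst sample size for the level $u$ turns out to satisfy
$u/B_n\asymp n^a\to\infty$. Laws of the iterated logarithm were obtained by Wegman and
Davies \cite{WD}. For $d=1$ and unrestricted estimators, Ma, Verchand and Samworth
\cite{MVS} found the order of the minimax quantiles of the pointwise error. We return to
their result in Section 4.

\begin{center}{\sc Conditions and conventions.}\end{center}

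The following is assumed throughout.

\head{(A)} {\it The density $f$ is bounded and continuous. The kernel $K$ is bounded and
integrable, and $\int K=1$. The windows satisfy $h_k\sim c\,k^{-1/(2\beta+d)}$ for some
$c>0$.}
\medskip

This is less than is used in \cite{FOS1}. Put $F=\sup f$ and
$\kappa=\operatorname{ess\,sup}|K|$. Changing $K$ on a null set, we assume that
$|K|\le\kappa$ everywhere. Put also
\[
W=\sup_kh_k^{-d}k^{-a},\qquad b=2\kappa W,\qquad\sigma^2=WF\|K\|_2^2 .
\]
Smoothness is needed only to replace $\E f_n$ by $f$, through the condition

\head{(B)} $\ \sup_nB_n\|\E f_n-f\|_\infty<\infty$.
\medskip

Let $l=\lceil\beta\rceil-1$. Let $\Sigma(\beta,L)$ be the class of $l$ times
differentiable functions whose partial derivatives of order $l$ are H\"older with
exponent $\beta-l$ and constant $L$. Let $\mathcal P(\beta,L)$ be the set of densities in
$\Sigma(\beta,L)$. We say that $K$ has order $\beta$ if $\int|z|^\beta|K(z)|dz<\infty$ and
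$\int z^mK(z)dz=0$ for $1\le|m|\le l$. Two facts are standard, cf.\ \cite[Section
1.2]{Ts}. The densities in $\mathcal P(\beta,L)$ are bounded by a constant
$F_0=F_0(\beta,L,d)$. For a kernel of order $\beta$, Taylor's formula gives
$\|K_h*f-f\|_\infty\le Ch^\beta$ on $\mathcal P(\beta,L)$, so that (B) holds uniformly on
this class.

The letters $C,C_1,c_1,c_2,\ldots$ denote positive constants that do not depend on
$n,u,x$ and may change from one argument to another. The letter $c$ is always the
constant in (A).

\section{Main result.}

Let $s\in(0,1)$ be the root of
\begin{equation}\label{root}
s^a(2-s)=1 ;
\end{equation}
we check below that there is exactly one. Define
\begin{equation}\label{N}
N=N(u)=\left[\frac{(1+a)\,c^d\,u}{\kappa\,(1-s^{1+a})}\right]^q,\qquad
\Lambda=\frac{d\,(1-s)}{\beta+d}\left[\frac{(1+a)\,c^d}{\kappa\,(1-s^{1+a})}\right]^q .
\end{equation}

\head{Theorem 2.1.} {\it Under {\rm(A)}, for every $u>0$,
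\begin{equation}\label{nonas}
Q(u)\le2\exp\left\{-\frac12\Big(\frac ub\Big)^q
\ln\left(1+\frac{b^2}{\sigma^2}\Big(\frac ub\Big)^{d/(\beta+d)}\right)\right\}.
\end{equation}
Moreover,
\begin{equation}\label{first}
\lim_{u\to\infty}\frac{-\ln Q(u)}{u^q\ln u}=\Lambda .
\end{equation}
Any sample sizes $n(u)$ with $Q_{n(u)}(u)\ge Q(u)/2$ satisfy $n(u)\sim N(u)$.}
\medskip

The optimization over $n$ will be needed again in Section 3, so we isolate it.

\head{Lemma 2.1.} {\it Let $r>1$, and let $T_n:(0,\infty)\to[0,1]$, $n\ge1$, be
nonincreasing functions. Let $G$ be continuous and nondecreasing on $[0,1]$, with
$0<G(t)\le Ct$ for $t>0$. Assume the following.

{\rm(a)} $T_n(Cn^{1/r})=0$ for all $n$. If $y>G(1)$, then $T_n(yn^{1/r})=0$ for all large
$n$.

{\rm(b)} For $0<t\le1$ and $0<y_1<G(t)<y_2$,
\[
\limsup_{n\to\infty}\frac{\ln T_n(y_2n^{1/r})}{n\ln n}\le-at\le
\liminf_{n\to\infty}\frac{\ln T_n(y_1n^{1/r})}{n\ln n}.
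\]

{\rm(c)} There is $\tau\ge0$ with $1-2/r<\tau\le1-1/r$ such that, for all $n$ and all
$u\ge u_0$,
\[
T_n(u)\le Ce^{-c_1H_n(u)},\qquad H_n(u)=un^{1-1/r}\ln\big(1+un^{\tau-1+1/r}\big).
\]
Put $A=\min_{0<t\le1}t/G(t)^r$. Then $-\ln\sup_nT_n(u)\sim arA\,u^r\ln u$ as $u\to\infty$.
If $\tau>0$, the same holds with $\sum_nT_n(u)$ in place of the supremum. If the minimum
is attained at a single point $t_*$, and $T_{n(u)}(u)\ge\frac12\sup_nT_n(u)$, then
$n(u)\sim(u/G(t_*))^r$.}

\head{Proof.} Since $t/G(t)^r\to\infty$ as $t\to0$, the minimum is attained at some
$t_*$. Take $0<y<G(t_*)$ and $n=\lceil(u/y)^r\rceil$. Then $T_n(u)\ge T_n(yn^{1/r})$.
Applying (b) and letting $y\uparrow G(t_*)$, we get
\[
\sup_nT_n(u)\ge\exp\big(-(arA+o(1))u^r\ln u\big).
\]
For the upper bound we distinguish two ranges of $n$.

{\bf A.} Let $n\ge n_0=Mu^r$, where $M$ is a large constant. We have
$n^{-\tau}H_n(u)=u^2w^{-1}\ln(1+w)$ with $w=un^{\tau-1+1/r}$. Hence $n^{-\tau}H_n(u)$ is
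nondecreasing in the real variable $n$. Put $\nu=2-r+r\tau>0$. Evaluating at $n_0$, we
obtain for all large $u$
\[
H_n(u)\ge(n/n_0)^\tau\cdot\tfrac12\nu M^{1-1/r}u^r\ln u,\qquad n\ge n_0 .
\]
Choose $M$ so that $\frac12c_1\nu M^{1-1/r}\ge2arA$. Then every $T_n(u)$ in this range is
at most $C\exp(-2arAu^r\ln u)$. If $\tau>0$, their sum is at most
$Cn_0\exp(-2arAu^r\ln u)$. So this range is negligible.

{\bf B.} Let $u_j\to\infty$, $n_j<Mu_j^r$ and $T_{n_j}(u_j)>0$. By (a), $n_j\to\infty$, and
along a subsequence $u_jn_j^{-1/r}\to y\in(0,G(1)]$. Let $t_0>0$ be the least solution of
$G(t_0)=y$. Apply (b) with $t<t_0$ and $G(t)<y_2<y$, and let $t\uparrow t_0$. Since
$n_j\ln n_j\sim ry^{-r}u_j^r\ln u_j$, this gives along the subsequence
\[
\liminf_j\frac{-\ln T_{n_j}(u_j)}{u_j^r\ln u_j}\ge\frac{ar\,t_0}{G(t_0)^r}\ge arA .
\]
This proves the claim on the supremum. The claim on the sum follows because range B
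contains at most $Mu^r$ terms. Finally, if $n_j=n(u_j)$, the left side above equals $arA$.
Hence $t_0$ is a minimizer, and $y=G(t_*)$ when the minimizer is unique. \done

\head{Proof of Theorem 2.1.} Write $\Theta_n=\sum_{k\le n}\theta_{k,n}$, where
\[
\theta_{k,n}(x)=n^{-1/q}\big[K_{h_k}(x-\xi_k)-\E K_{h_k}(x-\xi_k)\big].
\]
Then $|\theta_{k,n}|\le b/B_n$ and $\sum_k\Var\theta_{k,n}(x)\le\sigma^2$. Bennett's
inequality \cite{Be} gives
\begin{equation}\label{bennett}
Q_n(u)\le2\exp\left\{-\frac u{2M}\ln\Big(1+\frac{Mu}{\sigma^2}\Big)\right\}
\qquad\text{for every }M\ge b/B_n .
\end{equation}
Also $|\Theta_n|\le bn^{1/q}$. So $Q_n(u)>0$ forces $B_n\ge(u/b)^{q-1}$, and we may take
$M=b(u/b)^{1-q}$. As $2-q=d/(\beta+d)$, this proves (\ref{nonas}).

For the remaining claims we apply Lemma 2.1 with $T_n=Q_n$, $r=q$, $\tau=0$ and
\[
G(t)=\kappa c^{-d}g(t),\qquad g(t)=\int_{1-t}^1w^a\,dw .
\]
Condition (c) follows from (\ref{bennett}) with $M=b/B_n$. Put
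\[
Y_k=\frac1\kappa K\Big(\frac{x-\xi_k}{h_k}\Big)\in[-1,1],\qquad
S_n=\sum_{k=1}^n(k/n)^aY_k .
\]
We have $\sum_{k\le n}\E|Y_k|\le Cn^{1-a}$ and
$\max_{k\le n}|h_k^{-d}-c^{-d}k^a|=o(n^a)$. Therefore
\begin{equation}\label{red}
n^{-1/q}\Theta_n(x)=\kappa c^{-d}S_n/n+o(1),
\end{equation}
uniformly in $x$ and in the sample. Since $|S_n|\le ng(1)+1$, condition (a) holds.

{\it Upper bound in {\rm(b)}.} Fix $\eps\in(0,1)$ and call $k$ a {\it hit} if $|Y_k|>\eps$.
Hits are independent, and their expected number is at most $Cn^{1-a}/\eps$. With
$m=\lceil tn\rceil$ we get, uniformly in $x$,
\begin{equation}\label{hits}
\Prob(\text{at least $m$ hits})\le\frac{(Cn^{1-a}/\eps)^m}{m!}=\exp(-atn\ln n+O(n)).
\end{equation}
If there are fewer than $m$ hits, then $|S_n|\le n(g(t)+\eps)+1$. Taking $\eps$ small and
using (\ref{red}) gives the upper bound.

{\it Lower bound in {\rm(b)}.} By continuity of $G$ we may assume $t<1$. Take $x$ with
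$f(x)>0$. Take a bounded set $O$ of positive measure on which $K$ has constant sign and
$|K|>(1-\eps)\kappa$. For large $n$ and $(1-t)n<k\le n$, the event $\xi_k\in x-h_kO$ has
probability at least $c_1n^{-a}$. All these events occur together with probability at
least $\exp(-atn\ln n-O(n))$. Independently of them, $\sum_{k\le(1-t)n}|Y_k|\le\eps n$
with probability tending to one. On the intersection,
$|S_n|\ge n\big((1-\eps)g(t)-\eps\big)$. This gives the lower bound.

{\it The constant.} Put $t=1-w$. Up to a constant factor, $t/G(t)^q$ equals
$(1-w)(1-w^{1+a})^{-q}$. Since $q(1+a)=2$, the derivative in $w$ has the sign of
$w^a(2-w)-1$. The last function is strictly concave on $[0,1]$. It equals $-1$ at $0$,
and it vanishes at $1$ with derivative $a-1<0$. So it has exactly one zero $s$ in $(0,1)$,
where it passes from negative to positive values. Thus $t_*=1-s$ is the unique minimizer.
Finally, $(u/G(t_*))^q=N(u)$ and $aq=d/(\beta+d)$, whence $aqA=\Lambda$. \done

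The next terms depend on the shape of the kernel near its peak. Let $V(\eps)$ be the
Lebesgue measure of the set $\{K>(1-\eps)\kappa\}$. Consider the condition

\head{(C)} {\it $h_k=c\,k^{-1/(2\beta+d)}$ for all $k$; $K(z)\to0$ as $|z|\to\infty$;
$\inf K>-\kappa$; and $V(\eps)\sim v\eps^\gamma$ as $\eps\downarrow0$, for some $v>0$ and
$\gamma\ge0$.}
\medskip

A smooth kernel whose maximum is attained at finitely many nondegenerate points has
$\gamma=d/2$. For the Gaussian kernel, $v\Gamma(1+\gamma)=(2\pi)^{d/2}$. The box kernel has
$\gamma=0$.

\head{Theorem 2.2.} {\it Under {\rm(A)} and {\rm(C)}, as $u\to\infty$,
\begin{equation}\label{three}
-\ln Q(u)=(1-s)\,N\,\big[\,a\ln N+\gamma\ln\ln N+C_*+o(1)\,\big],
\end{equation}
where $N=N(u)$ is defined in {\rm(\ref{N})} and}
\[
C_*=\gamma\ln a-\ln\big(c^dFv\,\Gamma(1+\gamma)\big)-a(1+\gamma)
+\frac{a(s+\gamma)}{1-s}\ln\frac1s .
\]

\head{Proof.} Put
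\[
\ell_n=a\ln n+\gamma\ln(a\ln n)-\ln\big(c^dFv\,\Gamma(1+\gamma)\big),\qquad
\psi(w)=a\ln w+a\gamma\ln\frac ws,
\]
\[
I=\int_s^1\psi(w)\,dw=-a(1+\gamma)(1-s)+a(s+\gamma)\ln\frac1s .
\]
We first show that for every sequence $s_n\to s$, with $u_n=G(1-s_n)n^{1/q}$,
\begin{equation}\label{local}
-\ln Q_n(u_n)=n\big[(1-s_n)\ell_n+I+o(1)\big].
\end{equation}
Let $y_n=g(1-s_n)$. Under (C) the remainder in (\ref{red}) comes only from the centering.
So the event $\pm\Theta_n(x)>u_n$ has the form $\pm S_n>ny_n+O(n^{1-a})$, with a
nonrandom error term. We use the parameters
\[
\lambda=\ell_ns_n^{-a},\qquad\lambda_k=\lambda\,(k/n)^a,
\]
and note that $\lambda n^{1-a}=o(n)$.

{\bf A.} {\it Laplace integrals.} Let $\zeta(z)=1-K(z)/\kappa$ and $O=\{\zeta<1/2\}$. The
set $O$ is bounded. For $j=0,1,2$ and $\mu>0$, Fubini's theorem gives
\begin{equation}\label{laplace}
\mu^\gamma\int_O(\mu\zeta)^je^{-\mu\zeta}dz
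=\int_0^\infty(t^j-jt^{j-1})e^{-t}\,\mu^\gamma V\big(\min(t/\mu,1/2)\big)\,dt .
\end{equation}
We have $V(\eps)\le C\eps^\gamma$ on $(0,1/2]$. By dominated convergence, as
$\mu\to\infty$ the expression (\ref{laplace}) tends to $v\Gamma(1+\gamma)$ times $1$,
$\gamma$, $\gamma(\gamma+1)$ for $j=0,1,2$ respectively. Define
\[
\Psi(\mu)=\int_Oe^{-\mu\zeta}dz,\qquad\Phi(\mu)=\int_{\R^d}(e^{\mu K/\kappa}-1)_+\,dz .
\]
Then $\Psi(\mu)\sim v\Gamma(1+\gamma)\mu^{-\gamma}$. Since $K$ is integrable,
$\Phi(\mu)=e^\mu\Psi(\mu)+O(\mu e^{\mu/2})\sim e^\mu\Psi(\mu)$. Uniformly in
$s/2\le k/n\le1$ we have $\ln\lambda_k=\ln(a\ln n)+a\ln(k/(ns))+o(1)$, and hence
\begin{equation}\label{cost}
\ln\big(Fh_k^d\,\Psi(\lambda_k)\big)=-\ell_n-\psi(k/n)+o(1).
\end{equation}

{\bf B.} {\it Upper bound for $Q_n(u_n)$.} For all $x$,
\[
\ln\E e^{\lambda S_n}\le\sum_{k=1}^n\ln\big(1+Fh_k^d\Phi(\lambda_k)\big).
\]
The terms with $k/n<s/2$ add up to at most
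\[
Cn^{1-a}\Phi\big(\lambda(s/2)^a\big)=n^{1-a+a2^{-a}+o(1)}=o(n).
\]
By (\ref{cost}), each of the other terms equals
\[
\ln\big(1+e^{\lambda_k-\ell_n-\psi(k/n)+o(1)}\big)=(\lambda_k-\ell_n)_++\Delta_{k,n},
\]
where the $\Delta_{k,n}$ are uniformly bounded. For fixed $\delta>0$, we have
$\lambda_k-\ell_n\to+\infty$ uniformly for $k/n\ge s+\delta$, and
$\lambda_k-\ell_n\to-\infty$ uniformly for $k/n\le s-\delta$. So
$\Delta_{k,n}=-\psi(k/n)+o(1)$ in the first range and $\Delta_{k,n}=o(1)$ in the second.
Hence $\sum_k\Delta_{k,n}=-nI+o(n)$. By monotonicity,
\[
\sum_k(\lambda_k-\ell_n)_+=n\int_{s_n}^1(\lambda w^a-\ell_n)\,dw+O(\lambda)
=\lambda ny_n-n(1-s_n)\ell_n+o(n).
\]
Chernoff's inequality now gives, uniformly in $x$,
\[
\ln\Prob(\Theta_n(x)>u_n)\le-n\big[(1-s_n)\ell_n+I+o(1)\big].
\]

For the other tail, note that $-Y_k\le\kappa_1$ for some $\kappa_1\in(0,1)$. Choose
$t\in(1-s,1)$ and $\eps>0$ with $\kappa_1g(t)+\eps<g(1-s)$. For large $n$ the event
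$\Theta_n(x)<-u_n$ requires at least $\lceil tn\rceil$ hits. By (\ref{hits}) its
probability is at most $\exp(-atn\ln n+O(n))$. This is negligible because $t>1-s$.

{\bf C.} {\it Lower bound for $Q_n(u_n)$.} We use Cram\'er's change of measure on a final
block of the sample. Fix $\delta>0$ and a point $x$ with $f(x)>Fe^{-\delta}$. Put
$\vartheta=\gamma(1-s)+\delta$ and
\[
J=\{k\le n:\ k/n>s_n-\vartheta/\ell_n\}.
\]
Then
\begin{equation}\label{J}
|J|\,\ell_n=n(1-s_n)\ell_n+\vartheta n+o(n),\qquad
\sum_{k\in J}\lambda_k=\lambda ny_n+\vartheta n+o(n).
\end{equation}
Define a law $\widetilde\Prob$ under which the observations are still independent. For
$k\in J$, let $z_k=(x-\xi_k)/h_k$ have density $e^{-\lambda_k\zeta}/\Psi(\lambda_k)$ on
$O$. The other observations keep their law. Put $R=\sum_{k\in J}\lambda_k\zeta(z_k)$. By
step A, under $\widetilde\Prob$ its summands have means $\gamma+o(1)$ and bounded
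variances. So, in $\widetilde\Prob$-probability,
\[
R=\gamma(1-s)n+o(n),\qquad\sum_{k\notin J}\lambda_k|Y_k|=o(n);
\]
the second sum has mean $O(\lambda n^{1-a})$. Since $Y_k=1-\zeta(z_k)$ on $J$, (\ref{J})
gives $\lambda S_n=\lambda ny_n+\delta n+o(n)$ in $\widetilde\Prob$-probability. Thus
$\widetilde\Prob(\Theta_n(x)>u_n)\to1$.

Under $\Prob$, the vector $z_k$ has density $h_k^df(x-h_kz)$. For large $n$ and $k\in J$
this is at least $h_k^dFe^{-\delta}$ on $O$. By (\ref{cost}) and (\ref{J}), the logarithm
of the ratio of the density of $\Prob$ to that of $\widetilde\Prob$ is at least
\[
\sum_{k\in J}\ln\big(Fh_k^d\Psi(\lambda_k)\big)+R-\delta n
=-n\big[(1-s_n)\ell_n+I+2\delta+o(1)\big]
\]
in $\widetilde\Prob$-probability. Hence, for large $n$,
\[
\Prob(\Theta_n(x)>u_n)\ge\tfrac12\exp\big\{-n[(1-s_n)\ell_n+I+3\delta]\big\}.
\]
As $\delta$ is arbitrary, (\ref{local}) is proved.

{\bf D.} {\it The worst sample size.} Let $n=n(u)\sim N(u)$, and define $s'=s'(u)$ by
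$u=G(1-s')n^{1/q}$. Then $s'\to s$ and $\ln n=\ln N+o(1)$. Since (\ref{local}) holds for
every sequence $s_n\to s$, we get
\[
-\ln Q_n(u)=n(1-s')\big[a\ln N+\gamma\ln\ln N+C_*+o(1)\big].
\]
The point $1-s$ minimizes $t/G(t)^q$, so
\[
n(1-s')=u^q\,\frac{1-s'}{G(1-s')^q}\ge(1-s)N .
\]
By Theorem 2.1 this applies to sample sizes with $Q_n(u)\ge Q(u)/2$, which bounds $Q(u)$
from above. For $n=\lceil N\rceil$ we have $s'-s=O(1/N)$, so $n(1-s')=(1-s)N+O(1)$. This
gives the matching bound from below. \done

Replacing $u$ by $u+O(\ln u)$ changes the main terms of (\ref{first}) and (\ref{three}) by
$O(u^{q-1}\ln^2u)=o(u^q)$. In particular a bounded normed bias has no effect on them.

\head{Corollary 2.1.} {\it Assume {\rm(A)} and {\rm(B)}, and let
$P(u)=\sup_{n,x}\Prob(B_n|f_n(x)-f(x)|>u)$. Then $P$ satisfies {\rm(\ref{first})}, and
under {\rm(C)} it satisfies {\rm(\ref{three})}. Let $u_\delta$ be the least $u$ for which,
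for each $n$ and $x$, the interval $f_n(x)\pm u/B_n$ covers $f(x)$ with probability at
least $1-\delta$. Then}
\[
u_\delta\sim\left(\frac{q\,\ln(1/\delta)}{\Lambda\,\ln\ln(1/\delta)}\right)^{1/q},
\qquad\delta\to0 .
\]

Indeed, $Q(u+C)\le P(u)\le Q(u-C)$, and the last formula is the inversion of
(\ref{first}).

\head{Remark 2.1.} The ratio of $u_\delta$ to the value supplied by (\ref{old}) tends to
zero. The density enters (\ref{three}) only in the third term, and only through its
maximum.

\head{Remark 2.2.} For a kernel of order $\beta$, both (B) and (\ref{nonas}) are uniform
on $\mathcal P(\beta,L)$. So the lower bound $2\exp(-Cu^q)$, as stated in \cite[Remark
2.2]{FOS1}, fails for $f_n$ itself when $u$ is large. Section 4 gives valid lower bounds.

\section{Errors in the Lebesgue--Riesz and uniform norms.}

Let $1<p<\infty$ and $p'=p/(p-1)$. Let $D\subset\R^d$ be an open set of finite measure on
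which $f$ is not identically zero. We write $\|\cdot\|_{p,D}$ and $\|\cdot\|_p$ for the
norms in $L_p(D)$ and $L_p(\R^d)$, with respect to Lebesgue measure. Put
\[
q_p=\frac{2\beta+d}{\beta+d-d/p}>q,\qquad\text{so that}\quad n^{1/q_p}=B_n\,n^{a/p'} .
\]
For $0\le w\le1$ let $\KK_w(x)=c^{-d}w^aK(w^{a/d}x/c)$. The map $w\mapsto\KK_w$ is
continuous from $[0,1]$ to $L_p(\R^d)$. Define
\[
G_p(t)=\sup_{S,\,z}\Big\|\int_S\KK_w(\cdot-z(w))\,dw\Big\|_p,\qquad
\Lambda_p=a\,q_p\min_{0<t\le1}\frac t{G_p(t)^{q_p}} .
\]
Here $S\subset[0,1]$ runs over finite unions of intervals of total length at most $t$,
and $z:S\to\R^d$ runs over step functions. The function $G_p$ is nondecreasing and
Lipschitz, with $G_p(0)=0$. It is positive for $t>0$, as one sees from $S=[1-\eps,1]$ and
$z=0$. So $0<\Lambda_p<\infty$, and $\Lambda_p$ depends on neither $f$ nor $D$.

\head{Theorem 3.1.} {\it Under {\rm(A)}, as $u\to\infty$,
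\[
-\ln\sup_n\Prob\big(\|\Theta_n\|_{p,D}>u\big)\ \sim\
-\ln\Prob\Big(\sup_n\|\Theta_n\|_{p,D}>u\Big)\ \sim\ \Lambda_p\,u^{q_p}\ln u .
\]
If {\rm(B)} also holds, the same is true for $B_n\|f_n-f\|_{p,D}$.}

\head{Proof.} Let $Z_n=\|\Theta_n\|_{p,D}$ and $T_n(u)=\Prob(Z_n>u)$. It suffices to
verify the conditions of Lemma 2.1 with $r=q_p$, $G=G_p$ and some $\tau>0$. The statement
with the bias then follows by a bounded shift of $u$.

{\bf A.} {\it Rescaling, and condition {\rm(a)}.} Since
$\|K_h\|_p=h^{-d/p'}\|K\|_p$, we have
\begin{equation}\label{Mn}
\|\theta_{k,n}\|_p\le M_n:=Cn^{1/q_p-1}.
\end{equation}
Fix $x_0\in D$ with $f(x_0)>0$. Put $\rho_n=n^{-a/d}$, $\eta_k=(\xi_k-x_0)/\rho_n$ and
$D_n=(D-x_0)/\rho_n$. For $J\subset\{1,\ldots,n\}$ let
\[
U_J=\frac1n\sum_{k\in J}\KK_{k/n}(\cdot-\eta_k).
\]
We have $\max_{k\le n}\|K_{h_k/\rho_n}-\KK_{k/n}\|_p\to0$. Indeed, for $k\le\delta n$ both
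functions have norm at most $C\delta^{a/p'}$, and for $k>\delta n$ we use the continuity
of dilations in $L_p$. Also $B_n\|\E f_n\|_p\le CB_n=o(n^{1/q_p})$. A change of variables
therefore gives
\begin{equation}\label{scale}
n^{-1/q_p}Z_n=\|U_{\{1,\ldots,n\}}\|_{p,D_n}+o(1).
\end{equation}
Taking $S=\bigcup_{k\in J}((k-1)/n,k/n]$ in the definition of $G_p$, we get
\begin{equation}\label{UJ}
\|U_J\|_p\le G_p(|J|/n)+o(1).
\end{equation}
The remainders are uniform in $J$ and in the sample. Relations (\ref{Mn})--(\ref{UJ})
imply (a).

{\bf B.} {\it Upper bound in {\rm(b)}.} Divide $\R^d$ into unit cubes. We claim that for
each $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{light}
\|U_J\|_p\le\eps\quad\text{if each cube contains fewer than $\delta n$ of the points
$\eta_k$, $k\in J$.}
\end{equation}
The family $\{\KK_w\}$ is compact in $L_p$. So there is $R\ge1$ such that truncating every
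$\KK_w$ to the ball $|x|\le R$ changes $U_J$ by at most $\eps/2$. The truncated sum has
$L_1$ norm at most $\|K\|_1$ and uniform norm at most $CR^d\delta$. Its $L_p$ norm is thus
at most $C(R^d\delta)^{1/p'}$, which proves (\ref{light}).

Call a cube {\it heavy} if it contains at least $\delta n$ of the points
$\eta_1,\ldots,\eta_n$. Let $H$ be the set of indices of the points in heavy cubes. There
are at most $j=\lceil1/\delta\rceil$ heavy cubes. If $|H|\ge m=\lceil tn\rceil$, we can
select $j$ points whose cubes contain at least $m-j$ of the other points. The density of
$\eta_k$ is at most $Fn^{-a}$. Conditioning on the selected points, we find for large $n$
\begin{equation}\label{heavy}
\Prob(|H|\ge m)\le n^j\,2^n\,(jFn^{-a})^{m-j}=\exp(-atn\ln n+O(n)).
\end{equation}
If $|H|<m$, apply (\ref{UJ}) to $H$ and (\ref{light}) to its complement. This gives
$n^{-1/q_p}Z_n\le G_p(t)+\eps+o(1)$, and the upper bound follows.

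{\bf C.} {\it Lower bound in {\rm(b)}.} Let $y<G_p(t)$. Choose $S$, $z$ and $\eps>0$ with
\[
\Big\|\int_S\KK_w(\cdot-z(w))\,dw\Big\|_p>y+3\eps .
\]
By compactness there is $\delta_1>0$ such that a translation of length at most $\delta_1$
changes each $\KK_w$ by at most $\eps$ in $L_p$. Let $J=\{k:k/n\in S\}$, so that
$|J|\le tn+O(1)$. Consider the event that $|\eta_k-z(k/n)|\le\delta_1$ for all $k\in J$.
For large $n$ it has probability at least $(c_1n^{-a})^{|J|}$. Riemann sums converge in
$L_p$, and $D_n$ contains any given ball for large $n$. So on this event
$\|U_J\|_{p,D_n}>y+2\eps$ for large $n$.

By (\ref{heavy}) with $t=\delta$, with probability tending to one there is no heavy cube.
So (\ref{light}) gives $\Prob(\|U_{J^c}\|_p\le\eps)\to1$. This event is independent of the
previous one. Now (\ref{scale}) yields the lower bound.

{\bf D.} {\it Condition {\rm(c)}.} Here we follow the usual route through duality; compare
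\cite{GL}. We use Talagrand's inequality \cite[Theorem 1.4]{Ta} together with the bound on
its variance factor from \cite[p.~882]{Ma}; see also \cite[Section 1]{KR}. Let $X_k$ be
independent centered random elements of a separable Banach space, with $\|X_k\|\le M$. Put
$Z=\|\sum_kX_k\|$ and $\sigma_*^2=\sup_{\|\varphi\|\le1}\sum_k\E\varphi(X_k)^2$, the
supremum being over linear functionals. Then, with an absolute constant $C$,
\begin{equation}\label{tal}
\Prob(Z\ge\E Z+w)\le C\exp\left\{-\frac w{CM}
\ln\Big(1+\frac{wM}{\sigma_*^2+16M\,\E Z}\Big)\right\},\qquad w>0 .
\end{equation}

Take $X_k=\theta_{k,n}\in L_p(D)$ and $M=M_n$. By (\ref{nonas}),
$\E|\Theta_n(x)|^p\le C$, so $\E Z_n\le C$. Let $\|\varphi\|_{p'}\le1$ and
$\varphi_k(y)=\int\varphi(x)K_{h_k}(x-y)\,dx$. If $p\le2$, the inequalities of H\"older
and Young give $\int\varphi_k^2f\le C\|\varphi_k\|_{p'}^2\le C$. If $p>2$, Young's
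inequality gives
\[
\int\varphi_k^2f\le F\|K_{h_k}\|_{2p/(p+2)}^2\le Cn^{a(1-2/p)} .
\]
Summing over $k$ and multiplying by $n^{-2/q}=n^{-1-a}$, we get
$\sigma_*^2\le Cn^{-2a/\max(p,2)}$. Hence $\sigma_*^2+16M_n\E Z_n\le Cn^{-\tau}$, where
\[
\tau=\min\Big(\frac{2a}{\max(p,2)},\ 1-\frac1{q_p}\Big)>0 .
\]
Since $p>1$, we have $\tau>a(2/p-1)=1-2/q_p$. Inequality (\ref{tal}) with $w=u/2$ now
gives (c) for $u\ge2\sup_n\E Z_n$. \done

\head{Remark 3.1.} When $\mu$ is the normalized Lebesgue measure on $D$, Theorem 3.1
raises the power $q$ of \cite[Theorem 3.1]{FOS1} to $q_p$. For example, $q_2=2$ for all
$\beta$ and $d$. It also places the supremum over $n$ inside the probability. Under (B)
the balls of radius $u/B_n$ around $f_n$ therefore cover $f$ for all $n$ simultaneously,
with failure probability $\exp(-(\Lambda_p+o(1))u^{q_p}\ln u)$.
\medskip

In the uniform norm a term growing with $n$ must be allowed, as the law of the iterated
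logarithm \cite{WD} already shows. Once it is allowed, uniformity in $x$ and $n$ changes
none of the three terms of the exponent.

\head{Theorem 3.2.} {\it Assume {\rm(A)}, and let $K$ be H\"older continuous on $\R^d$.
For a sufficiently large constant $C_0$, the function
\[
\overline Q(u)=\Prob\Big(\sup_{x\in\R^d}|\Theta_n(x)|>u+C_0\sqrt{\ln n}\ \text{ for some }
n\ge1\Big)
\]
satisfies {\rm(\ref{first})}, and under {\rm(C)} it satisfies {\rm(\ref{three})}. Under
{\rm(B)} one may replace $\Theta_n$ by $B_n(f_n-f)$.}

\head{Proof.} Let $\alpha\in(0,1]$ be the H\"older exponent of $K$. Then $\Theta_n$ is
$\alpha$-H\"older with a nonrandom constant $Cn^2$. If $\|\Theta_n\|_\infty>w$, then
$|\Theta_n|>w-1$ on a ball of volume at least $c_1n^{-2d/\alpha}$. Hence
\[
\Prob(\|\Theta_n\|_\infty>w)\le Cn^{2d/\alpha}\int\Prob(|\Theta_n(x)|>w-1)\,dx .
\]
Let $w\ge2+2b$. On the event $|\Theta_n(x)|>w-1$ we have $\sum_k|\theta_{k,n}(x)|\ge1$.
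Using $|\theta_{k,n}|\le b$ and independence, we bound the integrand by
\[
\sum_k\E|\theta_{k,n}(x)|\cdot\Prob\big(|\Theta_n(x)-\theta_{k,n}(x)|>w-1-b\big)
\le Q_n(w-1-2b)\sum_k\E|\theta_{k,n}(x)| .
\]
The integral of the last sum is at most $2B_n\|K\|_1$. So, with $m=1+2d/\alpha$,
\begin{equation}\label{sup}
\Prob(\|\Theta_n\|_\infty>w)\le Cn^m\,Q_n(w-1-2b).
\end{equation}

Put $u'=u-1-2b$ and $w_n=u'+C_0\sqrt{\ln n}$, where $C_0\ge1$. By (\ref{sup}),
$\overline Q(u)\le C\sum_nn^mQ_n(w_n)$ for large $u$. The terms with $B_n\le u'$
contribute at most $Cu^CQ(u')$. If $B_n>u'$, then
$\min(w_n,B_n)\ge c_2(u'+\sqrt{\ln n})$, and (\ref{bennett}) gives
\[
Q_n(w_n)\le2\exp\big(-c_3w_n\min(w_n,B_n)\big)\le2\exp\big(-c_4(u'^2+C_0\ln n)\big).
\]
Here $c_4$ does not depend on $C_0$. Take $C_0\ge(m+2)/c_4$. Then
\[
\overline Q(u)\le Cu^CQ(u')+Ce^{-c_4u'^2},
\]
and the last term is negligible because $q<2$.

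Conversely, choose $n$ with $Q_n(u+\ln u)\ge\frac12Q(u+\ln u)$. By Theorem 2.1,
$n=O(u^q)$, so $C_0\sqrt{\ln n}\le\ln u$ for large $u$. Hence
$\overline Q(u)\ge\frac12Q(u+\ln u)$. Polynomial factors and shifts of $u$ by $O(\ln u)$
affect neither (\ref{first}) nor (\ref{three}). \done

\section{What other statistics can achieve.}

Fix $x_0\in\R^d$, numbers $0<L'<L$, and a density $f_0\in\mathcal P(\beta,L')$ with
$f_0(x_0)>0$. A sufficiently wide Gaussian density is an example. Take a smooth function
$\chi\in\Sigma(\beta,L-L')$ supported in the unit ball, with $\int\chi=0$ and $\chi(0)>0$.
For all small $h$,
\[
f^{(h)}=f_0+h^\beta\chi\big((\cdot-x_0)/h\big)\in\mathcal P(\beta,L).
\]
We first show that no choice of kernels, windows or weights that keeps the optimal rate
can improve the order $u^q\ln u$.

\head{Theorem 4.1.} {\it Let $\widetilde f_n=\sum_{k\le n}g_{k,n}(\xi_k)$, where the
$g_{k,n}$ are nonrandom measurable functions. Suppose that
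$B_n^2\,\E_f(\widetilde f_n-f(x_0))^2\le R^2$ for some $R>0$, all $n$ and all
$f\in\mathcal P(\beta,L)$. Then for all large $u$}
\[
\sup_n\Prob_{f_0}\big(B_n|\widetilde f_n-f_0(x_0)|>u\big)\ge\exp(-Cu^q\ln u).
\]

\head{Proof.} Let $n$ be large. Define $h$ by $h^\beta\chi(0)=3R/B_n$, so that
$h^d\asymp n^{-a}$. The biases under $f_0$ and $f^{(h)}$ are at most $R/B_n$ in absolute
value. Hence
\begin{equation}\label{shift}
\E_{f^{(h)}}\widetilde f_n-\E_{f_0}\widetilde f_n\ge h^\beta\chi(0)/3 .
\end{equation}
From now on we work under $f_0$. Put $X_k=g_{k,n}(\xi_k)-\E g_{k,n}(\xi_k)$, so that
$\sum_k\E X_k^2\le R^2/B_n^2$. Let $A_k$ be the event $|\xi_k-x_0|\le h$. We have
$\int\chi=0$, and $f_0\ge f_0(x_0)/2$ near $x_0$. So (\ref{shift}) implies
$\sum_k\E|X_k|1_{A_k}\ge2c_1$. Changing the sign of all the $X_k$ if necessary, we may
assume that $\sum_k\E X_k^+1_{A_k}\ge c_1$.

Choose $t_k$ with $\Prob(X_k>t_k)\le1/n\le\Prob(X_k\ge t_k)$, and put
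$e_k=\E|X_k|1_{\{X_k>t_k\}}$. By the Cauchy--Schwarz inequality,
\[
\sum_ke_k\le\sum_k(\E X_k^2/n)^{1/2}\le R/B_n\to0 .
\]
We have $\E X_k^+1_{A_k}\le Ch^dt_k^++e_k$. If $t_k<0$, then $0=\E X_k\le t_k/2+e_k$, so
$t_k\ge-2e_k$. Together these bounds give $\sum_kt_k\ge c_2n^a$.

With probability at least $n^{-n}$ we have $X_k\ge t_k$ for all $k$. On this event
\[
B_n|\widetilde f_n-f_0(x_0)|\ge c_2n^aB_n-R=c_2n^{1/q}-R .
\]
It remains to take $n=\lceil(2u/c_2)^q\rceil$. \done

Without linearity the optimal power is the conjugate exponent
$q'=q/(q-1)=(2\beta+d)/\beta$. For $d=1$ this is due to \cite[Proposition 15 and Lemma
29]{MVS}, where the estimator is obtained by Lepski's method. We add that this power can
be reached recursively, in any dimension. The device of combining confidence intervals of
different levels comes from \cite{Le} and \cite{DLLO}.

Let $K$ have order $\beta$, and let $j_n=\lceil\log_2n\rceil$. For $1\le j\le j_n$ let
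$f_{n,j}$ be the estimator (\ref{ww}) with the windows $h_{\min(k,2^j)}$. Each $f_{n,j}$
obeys the recursion in (\ref{ww}) and coincides with $f_n$ while $n\le2^j$. So only
$O(\ln n)$ numbers are stored for each $x$. Put $\eps_j=C_1\,2^{-j/q'}$, where
$C_1\ge F_0$. Define
\[
I_0=[0,\eps_0],\qquad I_j=[f_{n,j}(x)-\eps_j,\ f_{n,j}(x)+\eps_j]\quad(1\le j\le j_n).
\]
Let $\Pi_j$ be the projection of $\R$ onto $I_j$, and set
$\widehat f_n(x)=\Pi_0\Pi_1\cdots\Pi_{j_n}f_n(x)$.

\head{Theorem 4.2.} {\it If $C_1$ is large enough, then for all $u>0$
\[
\sup_{f\in\mathcal P(\beta,L)}\ \sup_{n,x}\
\Prob_f\big(B_n|\widehat f_n(x)-f(x)|>u\big)\le C\exp(-c_1u^{q'}).
\]
For any sequence of estimators in place of $\widehat f_n$, the left side is at least
$\frac14\exp(-Cu^{q'})$.}

\head{Proof.} Note that $B_n=n^{1/q'}$ and $2^{j_n}<2n$. For large $C_1$, the bias of
$f_{n,j}$ is at most $C(n^{-1/q'}+2^{-j/q'})\le\eps_j/2$. The summands of $nf_{n,j}(x)$,
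and their variances, are bounded by $C2^{ja}$. Since $a+2/q'=1$, Bernstein's inequality
gives
\[
\Prob(f(x)\notin I_j)\le2\exp(-c_2n2^{-j}),\qquad1\le j\le j_n .
\]
The interval $I_0$ always contains $f(x)$.

Suppose that $f(x)\in I_0\cap\dots\cap I_j$. After $\Pi_j$ is applied, the error is at most
$2\eps_j$, and the remaining projections do not increase it. Since $n2^{-j}>1/2$,
\[
\Prob\big(|\widehat f_n(x)-f(x)|>2\eps_j\big)\le\sum_{i=1}^j2e^{-c_2n2^{-i}}
\le Ce^{-c_2n2^{-j}} .
\]
It suffices to treat $u\ge2C_1$. Let $j$ be the least index with $2\eps_j\le u/B_n$; then
$j\le j_n$. If $j=0$, the probability to be bounded is zero. Otherwise
$2\eps_{j-1}>u/B_n$, that is, $n2^{-j}>\frac12(u/(2C_1))^{q'}$. This proves the upper
bound.

For the lower bound, take $n$ large and define $h$ by $h^\beta\chi(0)=3u/B_n$. The
Kullback--Leibler divergence $\mathrm{KL}$ of the law of the sample under $f^{(h)}$ from
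its law under $f_0$ is at most $Cnh^{2\beta+d}\le Cu^{q'}$. By the Bretagnolle--Huber
inequality \cite[Theorem 2.2]{Ts}, every test between these laws has an error probability
of at least $\frac14e^{-\mathrm{KL}}$ under one of them. Apply this to the test that
accepts $f_0$ when the estimate is within $u/B_n$ of $f_0(x_0)$. \done

\section{Concluding remarks.}

{\bf A.} The proofs explain the factor $\ln u$. The worst sample size is
$N(u)\asymp u^q$. The level $u$ is reached by placing roughly the last $(1-s)N$
observations under the peak of the kernel, and each placement has probability
$N^{-a+o(1)}$. The first $sN$ observations have wider windows, so they contribute too
little to be worth moving.

\medskip
{\bf B.} The remainder in (\ref{three}) has not been quantified. For a prescribed finite
confidence level one should use (\ref{nonas}) or (\ref{bennett}), with $F$ replaced by
$F_0$ and with the bias bound added.

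\medskip
{\bf C.} We do not know the lower order terms in Theorem 3.1, nor a closed form of $G_p$
for general kernels. We also do not know whether the $O(\ln n)$ recursions in Theorem 4.2
can be replaced by a bounded number of them.

\end{document}
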